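# Limit expressions for the risk of iterated James–Stein estimators

Claude

*Autonomous unpublished manuscript*

Abbreviated title: ITERATED JAMES–STEIN ESTIMATORS

Key words and phrases: Multivariate normal, recursive estimation, shrinkage, minimax risk.

AMS 2020 subject classification: Primary 62C20, secondary 62L12.

## ABSTRACT

Independent $N_p(\theta,I)$ observations arrive one at a time. Each is shrunk toward the previous estimate by a fixed rule that is not told the sample size. For the James–Stein rule, an elementary formula gives the risk after $n$ steps to within $4$, for all $p\ge3$, $n$ and $\theta$. If $|\theta|^2/p\to c>0$ and $n\sqrt{2/p}\to t\in(0,\infty)$, the ratio of this risk to that of the sample mean tends to $t\coth t$, while the positive part rule has a strictly smaller limit. Some spherically symmetric rule is asymptotically minimax (as $p\to\infty$) throughout the first $N$ steps if and only if $N=o(\sqrt p)$. Without the symmetry, the necessary and sufficient condition is $N=o(p)$.

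## 1. INTRODUCTION

Casella and Hwang (1982) showed that if $|\theta|^2/p\to c$, the risk per coordinate of the James–Stein estimator, and of its positive part, tends to $c/(c+1)$. Thus a shrinkage target with squared error $c$ per coordinate is turned into an estimate with squared error $c/(c+1)$. The $n$th iterate of this map is $c/(nc+1)$, just below the value $1/n$ for the mean of $n$ observations. This suggests that, by making each estimate the target for the next observation, we can do as well as the sample mean without knowing $n$. We ask for how long this remains true, and whether another rule would last longer.

Let $X_1,X_2,\dots$ be independent $N_p(\theta,I)$ vectors. For a measurable $\delta:\mathbb R^p\to\mathbb R^p$, define

$$T_0=0,\qquad T_n=T_{n-1}+\delta(X_n-T_{n-1}),\qquad R_n(\theta,\delta)=E|T_n-\theta|^2. \tag{1.1}$$

The sample mean is minimax, with risk $p/n$, so the relevant risk ratio is $nR_n/p$. With $a=p-2$, the two rules of first interest are

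$$\delta^{js}(y)=\Big(1-\frac a{|y|^2}\Big)y,\qquad \delta^+(y)=\Big(1-\frac a{|y|^2}\Big)^+y .$$

When $|\theta|^2/p\to c>0$, both keep pace with the sample mean for $o(\sqrt p)$ steps. They then separate, and their risks level off near $\sqrt{2p}$ and $0.8399\sqrt{2p}$ respectively (Theorems 1 and 2, and Table 1). In terms of maximum risk, no spherically symmetric rule keeps pace for longer. An asymmetric rule, which uses its own error in one coordinate as a memory, keeps pace for $o(p)$ steps, and no rule of the form (1.1) does better (Theorems 3 and 4).

With $\delta=\delta^+$, (1.1) is the constant-state case of the James–Stein state filter of Manton, Krishnamurthy and Poor (1998), whose guarantee is relative to the current observation alone. The sequential shrinkage estimator of Jing et al. (2026) attains an oracle risk asymptotically, but carries a covariance proxy from step to step. Time-invariant estimation of a normal mean with finitely many states goes back to Hellman (1974); see also Wu, Wang and Deng (2026). In (1.1) the state has unlimited precision, but the rule sees only $X_n-T_{n-1}$. We know of no earlier determination of the risks or time limits given here.

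The method is to study the errors $\mu_n=\theta-T_n$ as a Markov chain. With $Z_n=X_n-\theta$,

$$Y_n=\mu_{n-1}+Z_n,\qquad \mu_n=\mu_{n-1}-\delta(Y_n),\qquad L_n=|\mu_n|^2 .$$

For a single step from a fixed $\mu$, write $\lambda=|\mu|^2$, $Y=\mu+Z$, $W=|Y|^2$ and $U=|Z|^2-a$, and let $L'$ be the new loss. For $\delta^{js}$,

$$L'-\lambda=\Big(1-\frac aW\Big)(W-a-2\mu\cdot Y)=\Big(1-\frac aW\Big)(U-\lambda). \tag{1.2}$$

To iterate, we need the variance of $L'$ as well as its mean. Part (i) of the following lemma is known; see Casella and Hwang (1982) and Donoho and Johnstone (1995) for such bounds.

**LEMMA 1:** *Let $\delta=\delta^{js}$, let $J/2$ be Poisson with mean $\lambda/2$, and put $\xi=aJ/(a+J)$.*

*(i) If $p\ge3$, then $r(\lambda):=EL'=2+E\xi=2+a\lambda E(p+J)^{-1}$, and*

$$2+\frac{a\lambda}{p+\lambda}\le r(\lambda)\le f(\lambda):=2+\frac{a\lambda}{a+\lambda}.$$

*(ii) If $p\ge5$, then*

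$$\operatorname{Var}L'\le 8+\frac8{a-2}+\frac2aE\xi^2 .$$

**Proof:** The density of $Y$ relative to $N(0,I)$ is $e^{-\lambda/2}\sum_j(\mu\cdot y)^j/j!$. Against a function $g(|y|^2)$, the $j$th term integrates to $P(J=j)Eg(\chi^2_{p+j})$. Hence

$$E[(\mu\cdot Y)g(W)]=E[Jg(W)],\qquad E[(\mu\cdot Y)^2g(W)]=E[J(J-1)g(W)],$$

where on the right $W$ is $\chi^2_{p+J}$ given $J$. Put $b=a+J$, $x=J/b$ and

$$Q=(1-a/W)(W-a-2J)=W-2b+b^2(1-x^2)/W .$$

By (1.2), $E(L'-\lambda)=EQ$ and $\operatorname{Var}L'=\operatorname{Var}Q-4E[J(1-a/W)^2]$.

Given $J$, we have $EW=b+2$ and $EW^{-1}=1/b$, so $E(Q\mid J)=2-J^2/b$. Part (i) follows from $EJ=\lambda$, the identity $E[Jg(J)]=\lambda Eg(J+2)$, and Jensen's inequality.

Given $J$, we also have $\operatorname{Var}W=2b+4$, $\operatorname{Cov}(W,W^{-1})=-2/b$ and $\operatorname{Var}W^{-1}=2/\{b^2(b-2)\}$. Therefore

$$\operatorname{Var}(Q\mid J)=2Jx^3+4+\Big(4+\frac8{b-2}\Big)(1-x^2)^2,\qquad E[(1-a/W)^2\mid J]\ge x^2 .$$

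A Poisson variable $\Pi$ satisfies $\operatorname{Var}g(\Pi)\le E[\Pi\{g(\Pi)-g(\Pi-1)\}^2]$ (see Klaassen, 1985). The function $J^2/(a+J)$ is increasing and convex, with derivative $x(2-x)$, so $\operatorname{Var}(J^2/b)\le2E[Jx^2(2-x)^2]$. Collecting terms,

$$\operatorname{Var}L'\le8+\frac8{a-2}+2E[Jx^2(2-x)(1-x)] .$$

Since $J(1-x)=ax=\xi$ and $x(2-x)\le1$, this gives (ii). Q.E.D.

## 2. BOUNDS ON THE RISK AFTER $n$ STEPS

Let $B_0=|\theta|^2$ and $B_n=f(B_{n-1})$. Put $\sigma=\sqrt{2p-3}$ and define $\omega$ by $\tanh\omega=\sigma/(p-1)$. In the variable $z=(\lambda-1)/\sigma$, the map $f$ becomes $z\mapsto(z+\tanh\omega)/(1+z\tanh\omega)$. Hence

$$B_n=1+\sigma\,\frac{|\theta|^2-1+\sigma\tanh n\omega}{\sigma+(|\theta|^2-1)\tanh n\omega}\le1+\sigma\coth n\omega . \tag{2.1}$$

From now on $\tau=\sqrt{2/p}$.

**THEOREM 1:** *For all $p\ge3$, $n\ge1$ and $\theta$,*

$$B_n-4\le R_n(\theta,\delta^{js})\le B_n .$$

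*If $|\theta|^2/p\to c\in(0,\infty]$ as $p\to\infty$, then, uniformly in $n\ge1$,*

$$\frac{R_n(\theta,\delta^{js})}{\sqrt{2p}\,\coth\{(n+1/c)\tau\}}\to1 .$$

**Proof:** As $f$ is increasing and concave, $R_n\le Ef(L_{n-1})\le f(R_{n-1})$ gives the upper bound. The lower bound is trivial for $p\le6$, because $R_n\ge2$ and $B_n<p$. So let $a\ge5$. Put $K=7$ if $a\le6$, and $K=6$ otherwise.

We use the following fact. Suppose $g(0)=0$, $g$ is nondecreasing, and $g(t)/t$ is nonincreasing. Then for $V\ge0$ the coefficient of variation of $g(V)$ is at most that of $V$. To see this, scale $g$ so that $Eg(V)=EV$. The function $t-g(t)$ changes sign at most once, from negative to positive, and $t+g(t)$ increases. Hence $E[V^2-g(V)^2]\ge0$.

We claim that $\operatorname{Var}L_n\le KR_n$, which is clear for $n=0$. Assume it for $n-1$, and write $m=R_{n-1}$. Take $J$ and $\xi$ as in Lemma 1, conditionally on $\lambda=L_{n-1}$. Then

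$$EJ=m,\qquad \operatorname{Var}J\le(K+2)m,\qquad y:=R_n-2=E\xi\le\frac{am}{a+m}.$$

The last inequality says that $y\le m(1-y/a)$. The fact above, applied to $r-2$ and to $j\mapsto aj/(a+j)$, now yields

$$\operatorname{Var}r(L_{n-1})\le Ky(1-y/a),\qquad \operatorname{Var}\xi\le(K+2)y .$$

(Both are trivial if $m=0$.) By Lemma 1(ii),

$$\begin{aligned}\operatorname{Var}L_n&\le Ky+8+\frac8{a-2}+\frac{2(K+2)y-(K-2)y^2}{a}\\&\le Ky+8+\frac8{a-2}+\frac{(K+2)^2}{(K-2)a}\le K(y+2).\end{aligned}$$

The final step needs checking only at $(a,K)=(5,7)$ and $(7,6)$. This proves the claim.

By the Cauchy–Schwarz inequality, $y\ge am/(a+m+K+2)$. If $B_{n-1}\le m+4$, it follows that

$$B_n-R_n\le\frac{a\{4a+(K+2)(m+4)\}}{(a+m+4)(a+m+K+2)}\le4,$$

where the last inequality is seen by expanding and using $(K-6)a\le6$. The lower bound follows by induction.

For the limit, write $B_n=1+\sigma\coth(n\omega+\omega_0)$, where $\tanh\omega_0=\sigma/(|\theta|^2-1)$. Then $\omega/\tau\to1$ and $\omega_0/\tau\to1/c$. Since $\coth t$ decreases and $t\coth t$ increases, a factor $1+o(1)$ in the argument changes $\coth$ by a factor $1+o(1)$, uniformly. Q.E.D.

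For fixed $n$ and finite $c$, the risk ratio $nR_n/p$ tends to $nc/(nc+1)$. The case $n=1$ is the theorem of Casella and Hwang. If instead $n\tau\to t\in(0,\infty)$, the ratio tends to $t\coth t$. In the long run the estimate is worth about $\sqrt{p/2}$ observations.

## 3. THE ITERATED POSITIVE PART ESTIMATOR

In one step the positive part saves only a bounded amount of risk, but under iteration these savings accumulate. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

$$G(h)=(1-h^2)\Phi(h)-h\phi(h),\qquad h\ge0 .$$

Since $G(0)=1/2$ and $G'(h)=-2h\Phi(h)$, there is a unique zero $\alpha=0.8399\ldots$. This is also the constant in Shepp's (1969) optimal stopping problem. Define $u(t)>\alpha$ for $t>0$ by

$$\int_{u(t)}^\infty\frac{dh}{-G(h)}=t .$$

Then $u$ decreases from $\infty$ to $\alpha$. For a standard normal $\zeta$,

$$H(h):=1-h^2-G(h)=E[(\zeta^2-h^2)1_{\{\zeta<-h\}}]\in(0,\tfrac12].$$

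Thus $-G(h)>h^2-1$, and so $u(t)<\coth t$.

**THEOREM 2:** *If $|\theta|^2/p\to c\in(0,\infty]$ as $p\to\infty$, then, uniformly in $n\ge1$,*

$$\frac{R_n(\theta,\delta^+)}{\sqrt{2p}\;u\{(n+1/c)\tau\}}\to1 .$$

**Proof:** Throughout, $p$ is large and constants depend only on $c$.

*One step.* The loss of $\delta^+$ is $L'-\Delta$, where $L'$ is as in (1.2) and $\Delta=(L'-\lambda)1_{\{W<a\}}$. Let $z$ be the component of $Z$ along $\mu$, and let $W^0=|Z|^2-z^2\sim\chi^2_{p-1}$. Then $W\ge W^0$ and $W-a=U+2\sqrt\lambda z+\lambda$. So $W<a$ forces $\lambda\le2|U|+4z^2$, and

$$|\Delta|\le\frac{|W^0-a|}{W^0}\,(3|U|+4z^2).$$

By Hölder's inequality, $E\Delta^2\le C$ for all $\lambda$.

If $\lambda/\sqrt{2p}\to h<\infty$, then (1.2) and the central limit theorem show that $\Delta$ converges in law to $2(\zeta^2-h^2)1_{\{\zeta<-h\}}$. If $\lambda/\sqrt{2p}\to\infty$, then $P(W<a)\to0$. Hence $E\Delta-2H(\lambda/\sqrt{2p})\to0$ uniformly in $\lambda$.

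Put $F(\lambda)=f(\lambda)-2H(\lambda/\sqrt{2p})$. By Lemma 1, the mean $r^+$ and variance $v^+$ of the loss of $\delta^+$ satisfy

$$|r^+(\lambda)-F(\lambda)|\le\eta_p+\frac{2\lambda}{p+\lambda},\qquad v^+(\lambda)\le C\Big\{1+\frac{\min(\lambda,p)^2}p\Big\}, \tag{3.1}$$

where $\eta_p\to0$.

*The iterates of $F$.* Let $\ell_0=|\theta|^2$, $\ell_n=F(\ell_{n-1})$ and $w_n=\sqrt{2p}/\ell_n$. With $\bar w=w_n+\sqrt{2p}/a$, and as long as $w_n\le2$,

$$w_{n+1}=\frac{\bar w}{1+\tau\bar w\{1-H(1/w_n)\}}=w_n+\tau\Lambda(w_n)+O(\tau^2),$$

where $\Lambda(w)=-w^2G(1/w)$ and $\Lambda(0)=1$. With $h=1/w$, we have $\Lambda'(w)=-2w\{\Phi(h)-h\phi(h)\}\in[-2w,-w]$.

The function $w(t)=1/u(t)$ solves $w'=\Lambda(w)$ with $w(0)=0$, and it is of order $\min(t,1)$. Put $t_n=(n+1/c)\tau$ and $d_n=|w_n-w(t_n)|$. Then

$$d_0=o(\tau),\qquad d_{n+1}\le\{1-\tau w(t_n)/2\}d_n+C\tau^2 .$$

So $d_n\le o(\tau)+Cn\tau^2$ while $t_n\le1$, and $d_n=O(\tau)$ afterwards. Since $1/\alpha<2$, the condition $w_n\le2$ is never violated. Thus, uniformly in $n\ge1$,

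$$\ell_n\sim\sqrt{2p}\,u(t_n),\qquad \gamma_n:=\frac{\ell_n}{32p}\asymp\frac1n+\frac1{\sqrt p}. \tag{3.2}$$

*Fluctuations.* We have

$$F'(\lambda)=\frac{a^2}{(a+\lambda)^2}+\frac{2\lambda}p\,\Phi\Big(-\frac{\lambda}{\sqrt{2p}}\Big).$$

This is at most $1-\lambda/(4a)$ for $\lambda\le a/4$, and at most $0.64+o(1)$ for larger $\lambda$. Hence $0\le F'(\lambda)\le1-\min(\lambda,p)/(16p)$. As $\ell_n\le p$ for $n\ge1$, integration gives $|F(\lambda)-F(\ell_n)|\le(1-\gamma_n)|\lambda-\ell_n|$ for all $\lambda\ge0$.

Put $q_n=E(L_n-\ell_n)^2/p$. By convexity of the square,

$$pq_{n+1}\le(1-\gamma_n)pq_n+\gamma_n^{-1}E\{r^+(L_n)-F(L_n)\}^2+Ev^+(L_n).$$

Now use (3.1), together with $EL_n^2\le2pq_n+2\ell_n^2$ and $1/p\le C\gamma_n^2$. This gives

$$q_1\le C,\qquad q_{n+1}\le(1-\gamma_n/2)q_n+C\gamma_n(\eta_p^2+\gamma_n).$$

In particular $q_n$ is bounded. Running the recursion from step $\lceil\sqrt n\,\rceil$ to step $n$, and using (3.2), we get $q_n\le C(n^{-\kappa}+\eta_p^2+p^{-1/2})$ for some $\kappa\in(0,1/2]$. Therefore

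$$E(L_n/\ell_n-1)^2\le Cq_n\min(1,n^2/p)\le C(p^{-\kappa/2}+\eta_p^2),$$

and the theorem follows from (3.2). Q.E.D.

## 4. THE LIMITS FOR AN ARBITRARY RULE

To measure how well a rule keeps pace with the sample mean over $N$ steps, put

$$M_N(\delta)=\max_{1\le n\le N}\ \sup_\theta\ \frac{nR_n(\theta,\delta)}p\ \ge1 .$$

Call $\delta$ spherically symmetric if $\delta(y)=g(|y|^2)y$ for some real function $g$.

**THEOREM 3:** *Let $N=N_p$ be positive integers, and let $p\to\infty$.*

*(a) There are spherically symmetric rules $\delta_p$ with $M_N(\delta_p)\to1$ if and only if $N/\sqrt p\to0$.*

*(b) There are rules $\delta_p$ with $M_N(\delta_p)\to1$ if and only if $N/p\to0$.*

**Proof:** Sufficiency in (a) follows from Theorem 1 and (2.1). Sufficiency in (b) follows from Theorem 4 below.

Suppose that necessity fails. Along a subsequence we can then choose $n\le N/8$ so that $n/\sqrt p$ in case (a), or $n/p$ in case (b), has a finite positive limit. We shall find $k\in(n,2n]$ such that, along a further subsequence,

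$$\frac kp\,Z\cdot\delta(Z)\to1\quad\text{in probability},\qquad Z\sim N(0,I). \tag{4.1}$$

The same argument with $4n$ in place of $n$ then gives (4.1) for some $k'\in(4n,8n]$. Since $k'>2k$, this is a contradiction.

Give $\theta$ the $N(0,I)$ prior, and let $m_k$ be the posterior mean after $k$ observations. Write $\mu_k=e_k+d_k$, where $e_k=\theta-m_k$ and $d_k=m_k-T_k$. Here $e_k\sim N(0,I/(k+1))$ is independent of $X_1,\dots,X_k$, while $d_k$ and $Y_k$ are functions of these observations. Since $M_N\to1$, uniformly in $n\le k\le8n$,

$$EL_k\sim p/k,\qquad E|d_k|^2=o(p/n),\qquad kL_k/p\to1\ \text{in probability}. \tag{4.2}$$

*Case (a).* Put $W_k=|Y_k|^2$, $S_k=\mu_{k-1}\cdot Y_k$ and $W_k^0=W_k-S_k^2/L_{k-1}$. Then $W_k^0\sim\chi^2_{p-1}$ is independent of $(\mu_{k-1},S_k)$. Because $\delta(Y_k)$ is parallel to $Y_k$,

$$L_k=L_{k-1}\frac{W_k^0}{W_k}+A_k,\qquad A_k=\frac{\{Y_k\cdot\delta(Y_k)-S_k\}^2}{W_k}.$$

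Hence

$$\log(1+A_k/L_{k-1})\le\log L_k-\log L_{k-1}+\log(W_k/W_k^0).$$

The last term has expectation at most $(EL_{k-1}+1)/(p-3)$, and these bounds sum over $n<k\le2n$ to $\log2+o(1)$. By Jensen's inequality, $E\log L_{2n}\le\log\{p/(2n)\}+o(1)$. Given the data, $(n+1)L_n$ is noncentral $\chi^2_p$, so $E\log L_n\ge-\log EL_n^{-1}\ge\log\{a/(n+1)\}$. Therefore

$$\sum_{n<k\le2n}E\log(1+A_k/L_{k-1})=o(1).$$

Choose the $k$ with the smallest term. Then $nA_k/L_{k-1}\to0$ in probability. By (4.2), $W_k=O_P(p)$ and $kS_k/p\to1$ in probability. It follows that $kW_kg(W_k)/p\to1$ in probability.

It remains to replace $W_k$ by a central chi-square variable. The law of $W_k$ is a mixture of $\chi^2_{p+J}$ laws with $EJ=EL_{k-1}\le C\sqrt p$, so $P(J\le2C\sqrt p)\ge1/2$. For $j\le2C\sqrt p$ and any Borel set $\mathcal A$, the Cauchy–Schwarz inequality gives

$$P(\chi^2_p\in\mathcal A)^2\le\frac{\Gamma(\frac{p+j}2)\Gamma(\frac{p-j}2)}{\Gamma(\frac p2)^2}\,P(\chi^2_{p+j}\in\mathcal A)\le C'P(\chi^2_{p+j}\in\mathcal A).$$

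Thus $P(\chi^2_p\in\mathcal A)^2\le2C'P(W_k\in\mathcal A)$, and (4.1) follows.

*Case (b).* We use the entropy balance for feedback control (Touchette and Lloyd, 2000), together with standard inequalities from Cover and Thomas (2006). Write $\mathcal H$ for differential entropy and $\mathcal I$ for mutual information. Then

$$\frac p2\log\frac{2\pi e}{k+1}\le\mathcal H(\mu_k)\le\frac p2\log\frac{2\pi e\,EL_k}p,\qquad \mathcal I(\mu_{k-1};Y_k)\le\frac12EL_{k-1}.$$

Given $Y_k$, the vector $\mu_k$ is a translate of $\mu_{k-1}$, so

$$\mathcal I(\mu_k;Y_k)=\mathcal H(\mu_k)-\mathcal H(\mu_{k-1})+\mathcal I(\mu_{k-1};Y_k).$$

By (4.2), the sum over $n<k\le2n$ is at most $\frac p2\{-\log2+\log2+o(1)\}=o(n)$. Choose $k$ with $\mathcal I(\mu_k;Y_k)\to0$, and pass to a subsequence on which $p/k\to v\in(0,\infty)$.

Now $Y_k=(e_{k-1}+Z_k)+d_{k-1}$, where the bracket is $N(0,(1+1/k)I)$ and independent of $d_{k-1}$. Since $E|d_{k-1}|^2\to0$, we have $d_{k-1}\cdot Y_k\to0$ in probability. Moreover, the Kullback–Leibler divergence of the law of $Y_k$ from $N(0,I)$ is at most $p/(4k^2)+E|d_{k-1}|^2/2\to0$.

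By Pinsker's inequality, $(\mu_k,Y_k)$ is therefore within $o(1)$ in total variation of $(\mu_k,Z)$, with $Z\sim N(0,I)$ independent of $\mu_k$. So $\mu_k\cdot Y_k\to N(0,v)$ in law. On the other hand, conditioning on the data gives

$$E\exp(it\mu_k\cdot Y_k)=E\exp\Big\{it\,d_k\cdot Y_k-\frac{t^2|Y_k|^2}{2(k+1)}\Big\}=e^{-t^2v/2}E\exp(it\,d_k\cdot Y_k)+o(1).$$

Hence $d_k\cdot Y_k\to0$ in probability. Finally, the updating formula for $m_k$ gives

$$\delta(Y_k)=\frac{Y_k+k\,d_{k-1}}{k+1}-d_k .$$

Thus $Y_k\cdot\delta(Y_k)\to v$ in probability. Replacing $Y_k$ by $Z$ gives (4.1). Q.E.D.

## 5. A RULE WITHOUT SPHERICAL SYMMETRY

One observation determines the current loss only to order $\sqrt p$. To go further, a rule must average this information over many steps, and it needs somewhere to keep the average. The rule below keeps it in the first coordinate of the error, where the next observation can read it back. Signalling through the state is an old idea in control theory (Witsenhausen, 1968).

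Fix $\beta\ge100$ and put $\nu(t)=\beta t(1+t^2)$. Write $Y=(y,\tilde Y)$ with $y$ real, and let $D=|\tilde Y|^2-(p-1)$. Define $\delta^*$ in three cases.

I. If $\max(D,y^2)>p^{3/5}$, then $\delta^*(Y)=\delta^{js}(Y)$.

II. If $\max(D,y^2)\le p^{3/5}$ and $|y|>p^{1/5}$, then $\delta^*(Y)=(y/2,\,0)$.

III. If $D\le p^{3/5}$ and $|y|\le p^{1/5}$, then

$$\delta^*(Y)=\frac1p\Big(\beta(1+y^2)\{\nu(y)-D\},\ \ \nu(y)\tilde Y\Big).$$

In case III, $\nu(y)$ is the stored estimate of the loss. It sets the step size, and is itself moved toward the new estimate $D$. No attempt is made to optimize constants.

**THEOREM 4:** *For each $\varepsilon>0$ there are $\beta$, $p_0$ and $C_\varepsilon$ such that, for all $p\ge p_0$, $n\ge1$ and $\theta$,*

$$R_n(\theta,\delta^*)\le(1+\varepsilon)\frac pn+C_\varepsilon .$$

**Proof:** Below, $\beta$ is fixed and $p$ is large. Constants $C$ may depend on $\beta$, and all estimates are uniform in $\mu$. Write $\mu=(x,\tilde\mu)$ and $Z=(z,\tilde Z)$. In this section $\lambda=|\tilde\mu|^2$, $L=x^2+\lambda$, and primes on variables denote values after one step. Put

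$$\psi(x)=\frac\pi2-\arctan x,\qquad V=L+\frac2\beta\lambda\psi(x),$$

so that $L\le V\le(1+2\pi/\beta)L$. Also put

$$\Psi_\eta(v)=\frac{pv}{p+(1-\eta)v},\qquad \Omega(v)=\frac{pv^2}{(p+v)^2}.$$

For $0\le\eta\le1/2$ we have

$$\eta\Omega\le\Psi_\eta-\Psi_0\le2\eta\Omega,\qquad \Psi_0(v)\ge v-v^2/p. \tag{5.1}$$

We shall show that there is an absolute constant $C_1$ such that, if $\eta=2C_1/\beta\le1/2$,

$$EV'\le\Psi_\eta(V)+C/p. \tag{5.2}$$

This suffices. Let $P=p/(1-\eta)$ and $A=\sqrt{3C}$, so that $\Psi_\eta(A)+C/p\le A$ for large $p$. The function $\Psi_\eta$ is increasing, concave, subadditive and bounded by $P$, and $\Psi_\eta(P/n)=P/(n+1)$. Jensen's inequality and induction give $R_n\le EV(\mu_n)\le P/n+A$. It remains only to take $\beta$ large.

To prove (5.2), let $\mathcal G$ be the event on which

$$|z|\le p^{0.01},\qquad |\tilde\mu\cdot\tilde Z|\le p^{0.01}\sqrt\lambda,\qquad \big||\tilde Z|^2-p\big|\le p^{0.51}.$$

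Its complement has probability smaller than any fixed power of $1/p$. In all three cases $|\delta^*(Y)-Y|\le p$, so $V'\le2(p+|Z|)^2$ and $E[V'1_{\mathcal G^c}]\le1/p$.

Let $\mathcal Z=\{\mu:\lambda\le2p^{3/5},\ |x|\le2p^{1/5}\}$ and $m=1+\lambda+|x|^3$. On $\mathcal Z$ we have $m\le11p^{3/5}$ and $V^2/p\le2\Omega(V)$. We claim that on $\mathcal G$,

$$V'\le\Psi_0(V)+\frac{C_1(1+|z|)}\beta\Omega(V)+\frac Cp+\frac{1_{\mathcal Z}(\mu)}p\Big(\Xi\,1_{\rm III}-\frac{m^2}\beta\Big), \tag{5.3}$$

where $\Xi$ is a random variable with $E[\Xi\,1_{{\rm III}\cap\mathcal G}]\le Cm^{11/6}$ for $\mu\in\mathcal Z$. Since $Cm^{11/6}-P(\mathcal G)m^2/\beta$ is bounded above, (5.1) and (5.3) imply (5.2). We verify (5.3) in each case.

*Case I.* On $\mathcal G$ we have $L\ge p^{3/5}/2$, $U=O(p^{0.51})$ and $W-a\sim L$. Hence $s=1-a/W$ lies in $(0,1)$, and (1.2) gives

$$s\sim\frac L{p+L},\qquad L-L'\sim sL,\qquad L'\sim sp .$$

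Since $x'=x-sy$, we have $\lambda'-\lambda\le x^2-x'^2\le2sxy\le3sL$. Put $V''=L'+(2/\beta)\lambda'\psi(x)$. Then

$$V-V''\ge\Big(1-\frac{6\pi}\beta-o(1)\Big)sL\ge\Big(1-\frac{11\pi}\beta\Big)\frac{VV''}p ,$$

that is, $V''\le\Psi_{11\pi/\beta}(V)$.

Next, $|\psi((1-s)x)-\psi(x)|$ is at most $s|x|/(1+x^2/4)\le s$ if $s\le1/2$, and is always at most $\pi/2$. So $|\psi(x')-\psi(x)|\le s(\pi+|z|)$. As $sL'\le2\Omega(V)$,

$$V'-V''\le\frac4\beta(\pi+|z|)\,\Omega(V).$$

Finally, if $\mu\in\mathcal Z$, then $m\le22V$, so $m^2/p\le968\,\Omega(V)$. With (5.1), this proves (5.3).

*Case II.* On $\mathcal G$ we have $\lambda\le2p^{3/5}$ and $(1-o(1))p^{1/5}\le|x|\le2p^{3/10}$, so $\lambda\le3|x|^3$. Also $\lambda'=\lambda$ and $x'\sim x/2$, which gives $|\psi(x')-\psi(x)|\le2/|x|$. Hence

$$V'-V\le-\Big(\frac34-o(1)-\frac{12}\beta\Big)x^2\le-\frac{p^{2/5}}3 .$$

Since $(V^2+1_{\mathcal Z}m^2)/p=O(p^{1/5})$, (5.3) follows from (5.1).

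*Case III.* On $\mathcal G$, this case requires $\mu\in\mathcal Z$. Write $\nu=\nu(x)$. Let $O^*(t)$ denote a random variable whose $q$th moment norm is at most $C_qt$ for every $q$, uniformly on $\mathcal Z$. Then $|\nu|\le Cm$ and

$$\nu(y)=\nu+O^*(m^{2/3}),\qquad D=\lambda+O^*(\sqrt p),$$

$$\tilde\mu\cdot\tilde Y=\lambda+O^*(m^{1/2}),\qquad |\tilde Y|^2/p=1+O^*(m^{-2/3}).$$

Consequently

$$p(\lambda'-\lambda)=-2\nu(y)\,\tilde\mu\cdot\tilde Y+\nu(y)^2|\tilde Y|^2/p=(\nu-\lambda)^2-\lambda^2+O^*(m^{5/3}). \tag{5.4}$$

Put $h=x'-x=\beta(1+y^2)\{D-\nu(y)\}/p$ and $g(t)=t^2+(2/\beta)\lambda\psi(t)$. Then

$$V'-V=\{1+2\psi(x')/\beta\}(\lambda'-\lambda)+g(x+h)-g(x),\qquad g'(x)=\frac{2(\nu-\lambda)}{\beta(1+x^2)} .$$

On $\mathcal G$, $|h|\le C(1+|y|)p^{-1/5}\le(1+|x|)/2$. Hence $|g''|\le Cm/(1+|x|)^3$ between $x$ and $x+h$. Since $m^2/p\le Cm^{1/3}$, we also have $ph^2=O^*\{(1+|x|)^4m^{1/3}\}$. With $\rho=(1+y^2)/(1+x^2)=O^*(1)$, Taylor's theorem gives

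$$p\{g(x+h)-g(x)\}\le-2\rho(\nu-\lambda)^2+2\rho(\nu-\lambda)(D-\lambda)+O^*(m^{5/3}). \tag{5.5}$$

Now $\rho\ge1+2xz/(1+x^2)$ and $1\le1+2\psi/\beta\le3/2$. So (5.4) and (5.5) yield

$$p(V'-V)\le-\lambda^2-\tfrac12(\nu-\lambda)^2+\Xi,$$

where

$$\Xi=-\frac{4xz}{1+x^2}(\nu-\lambda)^2+2\rho(\nu-\lambda)(D-\lambda)+O^*(m^{5/3}).$$

We have $m^2\le3+12\lambda^2+3(\nu-\lambda)^2$ and $V^2\le(1+13/\beta)\lambda^2+m^2/\beta+C$. Therefore

$$p(V'-V)\le-V^2+\frac{37}\beta V^2-\frac{m^2}\beta+C+\Xi,$$

which gives (5.3).

It remains to bound the mean of $\Xi$. The event III is the intersection of the independent events $\{|y|\le p^{1/5}\}$ and $\{D\le p^{3/5}\}$.

If $|x|\le p^{1/5}/2$, then $|E[z1_{\{|y|\le p^{1/5}\}}]|\le1/p$, because $Ez=0$. Otherwise $|x|/(1+x^2)\le2p^{-1/5}$. Either way, the first term of $\Xi$ contributes at most $Cm^2p^{-1/5}\le Cm^{5/3}$ to $E[\Xi1_{\rm III}]$.

If $\lambda\le p^{3/5}/2$, then $|E[(D-\lambda)1_{\{D\le p^{3/5}\}}]|\le1$, because $ED=\lambda$ and $\{D>p^{3/5}\}\subset\mathcal G^c$. Otherwise this quantity is at most $C\sqrt p\le Cm^{5/6}$. So the second term contributes at most $Cm^{11/6}$.

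Finally, $\Xi=O^*(p^2)$, so restricting to $\mathcal G$ changes the mean by $o(1)$. This completes the proof of (5.3). Q.E.D.

## REFERENCES

Casella, G., and Hwang, J. T. (1982). Limit expressions for the risk of James–Stein estimators. *Canad. J. Statist.*, 10, 305–309.

Cover, T. M., and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Donoho, D. L., and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.*, 90, 1200–1224.

Hellman, M. E. (1974). Finite-memory algorithms for estimating the mean of a Gaussian distribution. *IEEE Trans. Inform. Theory*, 20, 382–384.

Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.

Klaassen, C. A. J. (1985). On an inequality of Chernoff. *Ann. Probab.*, 13, 966–974.

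Manton, J. H., Krishnamurthy, V., and Poor, H. V. (1998). James–Stein state filtering algorithms. *IEEE Trans. Signal Process.*, 46, 2431–2447.

Shepp, L. A. (1969). Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, 40, 993–1010.

Touchette, H., and Lloyd, S. (2000). Information-theoretic limits of control. *Phys. Rev. Lett.*, 84, 1156–1159.

Witsenhausen, H. S. (1968). A counterexample in stochastic optimum control. *SIAM J. Control*, 6, 131–147.

Wu, Z., Wang, Z., and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

**TABLE 1:** Limits of the risk ratio $nR_n(\theta,\delta)/p$ when $|\theta|^2/p\to c>0$ and $n\sqrt{2/p}\to t$. The second row is obtained by numerical integration.

| $t$ | 0.25 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| $\delta^{js}$: $t\coth t$ | 1.02 | 1.08 | 1.31 | 2.07 | 4.00 | 8.00 |
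| $\delta^+$: $t\,u(t)$ | 1.02 | 1.08 | 1.28 | 1.86 | 3.38 | 6.72 |
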